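# Decentralized Bandit Learning in Matching Markets under Unlimited Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decentralized matching markets with corrupted feedback become vacuous when the corruption level $C$ approaches the horizon $T$. We show that stability can still be learned. For every reward sequence fixed in advance, our algorithm makes each matching nearly stable for the average rewards over the rounds in which it is used. In any fixed market the total violation is $O(\sqrt T\log T)$, which is optimal up to the logarithm, even for a central planner. The players use bandit feedback and communicate only through their matches. We then give a single algorithm that keeps this guarantee and has player-optimal stable regret $O(\log^2T/\Delta^2+C\log T/\Delta)$ in corrupted stochastic markets. It needs neither $C$ nor the preference gap $\Delta$, provided that $\Delta\ge\tilde\Omega(T^{-1/4})$. We prove that this threshold is optimal up to logarithms.

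## 1 Introduction

In a two-sided market, players learn their preferences over arms by being matched with them (Liu et al., 2020). With stochastic rewards, the Explore-Then-Gale-Shapley (ETGS) algorithm finds the player-optimal stable matching without a central planner (Kong & Li, 2023).

The paper *Bandit Learning in Matching Markets Robust to Adversarial Corruptions* (Anonymous), cited below as [A], lets an adversary alter the rewards. It identifies a basic tension. Robustness requires randomization, independent randomization causes conflicts, and coordination consumes rounds. Its regret bound is linear in $C$, so it says nothing when a constant fraction of the feedback is corrupted.

We ask whether a decentralized market can be kept stable when the rewards are arbitrary, and what coordination then costs. The natural guess for the rate is $T^{2/3}$: synchronizing every $L$ rounds costs $T/L$, and learning with that delay costs $\sqrt{TL}$. We show that the exponent is $1/2$.

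Our contributions are the following.

- **The optimal rate for arbitrary rewards.** For any numbers of players and arms and any priorities, a decentralized algorithm has instability $O(\sqrt T\log T)$ (Theorem 3.3). We know of no earlier decentralized stability guarantee for arbitrary rewards.
- **Two tools.** The first is a randomized Gale–Shapley procedure that exactly balances the players' incentives to block and depends smoothly on its weights. The second makes this lottery follow private, constantly changing weights with $\tilde O(\sqrt T)$ announcements.
- **One algorithm for all corruption levels.** The same guarantee is compatible with player-optimal regret that is polylogarithmic in $T$ and linear in $C$ (Theorem 3.4).
- **Lower bounds.** The rate $\sqrt T$, the gap threshold $T^{-1/4}$, and the restriction to an oblivious adversary are each necessary, in the sense of Theorem 4.1.

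Related work and the origins of our techniques are discussed in Appendix A.

## 2 Preliminaries

**Two-sided matching markets.** There are $N$ players and $K\ge\max(N,2)$ arms. Each arm has a fixed strict ranking of the players. A matching $m$ gives player $i$ an arm $m(i)$, or nothing, written $\emptyset$. It is *complete* if every player has an arm.

Let $S_i(m)$ be the set of arms $a\ne m(i)$ that are free in $m$ or prefer $i$ to their partner. The matching is *stable* for a utility matrix $\mu$ if $\mu(i,a)\le\mu(i,m(i))$ for all $i$ and all $a\in S_i(m)$. We write $\mathrm{GS}(\mu)$ for the output of player-proposing deferred acceptance (Gale & Shapley, 1962), with ties broken by index. It uses only each player's top $N$ arms.

**Bandit learning in matching markets.** In each round $t\le T$, every player proposes to an arm or abstains, and each arm accepts its best proposer. As in [A], the resulting matching $m_t$ is public. Player $i$ observes only her own reward $r_t(i,m_t(i))\in[0,1]$, where $r_t(i,\emptyset)=0$. Players have independent private randomness and no other channel.

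The reward table $(r_t)_{t\le T}$ is arbitrary but *oblivious*: it is chosen, possibly at random, before play begins. Throughout, $T\ge2$ and $\lambda=\lceil 8\ln(2KT)\rceil$.

**Definition 2.1.** An *account* is a triple $j=(m,i,a)$ with $a\in S_i(m)$. It is owned by player $i$, its matching is $m_j=m$, and its gain in round $t$ is $g_t(j)=r_t(i,a)-r_t(i,m(i))$. The *instability* is

$$\mathrm{Ins}(T)=\mathbb E\sum_{j}\Big[\sum_{t:\,m_t=m_j}g_t(j)\Big]^+ .$$

The sum vanishes exactly when each matching used is stable for the average rewards over its own rounds. It bounds what any player could gain from any rule of the form "whenever the matching is $m$, move to the willing arm $\phi(m)$". One round contributes at most $NK$ to it. For i.i.d. rewards with mean $\mu$, Jensen's inequality gives

$$\mathrm{Ins}(T)\ \ge\ \mathbb E\sum_t\sum_i\sum_{a\in S_i(m_t)}\big[\mu(i,a)-\mu(i,m_t(i))\big]^+ .\tag{1}$$

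One cannot instead compete with the stable matching of the overall average rewards. Take two players and two arms that both prefer $p_1$. For $T/3$ rounds, let $a_1$ pay 1 and $a_2$ pay 0. Afterwards either all rewards are 0, or all are 0 except that $a_2$ pays $p_1$ a reward of 1. That benchmark gives $a_1$ to $p_1$ in the first case and to $p_2$ in the second, so in one case some player has regret at least $T/6$.

**Matching markets with corrupted feedback.** The table is *$C$-corrupted* if there are i.i.d. matrices $r^S_t\in[0,1]^{N\times K}$ with mean $\mu$ such that, almost surely,

$$\sum_t\max_a|r_t(i,a)-r_t^S(i,a)|\le C\quad\text{for every }i.$$

Let $\mathrm{gap}(\mu)$ be the smallest difference between consecutive entries among the $\min(N+1,K)$ largest entries of a row. Put $\Delta=\mathrm{gap}(\mu)$ and $m^*=\mathrm{GS}(\mu)$. The player-optimal stable regret is

$$Reg_i(T)=T\mu(i,m^*(i))-\mathbb E\sum_t r_t(i,m_t(i))\ \le\ C+\mathbb E\,\#\{t:m_t\ne m^*\}.\tag{2}$$

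## 3 Algorithm

We describe the algorithms as if the priorities were known, the rewards were binary, and the players shared a random string. Appendix B removes all three assumptions.

Let $J$ be the set of accounts whose matching is complete, and let $d=|J|\le NK^{N+1}$. A *random shift* is the matching $i\mapsto i+h \pmod K$ with $h$ uniform.

### 3.1 Algorithm for Arbitrary Rewards

**A balanced lottery.** Each account $j\in J$ carries a log-weight $R(j)$, a scaled estimate of its gain so far. We want a lottery over matchings under which $\sum_je^{R(j)}$ has no first-order drift, whatever the rewards are.

**Lemma 3.1.** *Let $\kappa=(2K)^{N^2}$. There is a smooth map $R\mapsto x_R$ from $\mathbb R^J$ to distributions on complete matchings, with support independent of $R$, such that:*

*(a) $\sum_{j\in J}e^{R(j)}x_R(m_j)\,g(j)=0$ for the gains $g$ of every reward matrix;*

*(b) $\sum_{j\in J}|\partial\ln x_R(m)/\partial R(j)|\le\kappa$ for every $m$ in the support.*

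The proof is in Appendix C. Set

$$\delta=\frac1{16\kappa},\qquad \eta=\frac1{\lambda\sqrt T},\qquad \gamma=\frac{12K\eta\lambda}{\delta},\qquad L=\Big\lfloor\frac{\delta}{24\eta}\Big\rfloor .$$

We may assume $T\ge\max\{d,(24K/\delta)^2\}$, since otherwise any fixed matching satisfies Theorem 3.3. Then $\gamma\le1/2$ and $1\le L\le T$.

Time is divided into blocks of $L$ rounds, and the log-weights are published only between blocks. Fix a block with initial log-weights $R$, and let $x=x_R$. A *tilt* $\theta\in\mathbb R^J$ defines

$$\rho[\theta](m)=1+\sum_j\theta(j)\frac{\partial\ln x_R(m)}{\partial R(j)},\qquad x^\theta(m)=x(m)\,\rho[\theta](m).$$

Off the support we put $\rho=1$, and we abbreviate $\rho[\theta](m_j)$ to $\rho[\theta](j)$. If $\|\theta\|_\infty\le1/\kappa$, then $x^\theta$ is a probability distribution.

**Technical challenge.** Within a block, the owner of $j$ computes private increments $\xi_t(j)$ and adds $\rho[\theta_t](j)\,\xi_t(j)$ to her log-weight. As Appendix E shows, the lottery stays balanced if the public tilt $\theta_t(j)$ equals, in expectation,

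$$H_t[\theta](j)=\rho[\theta_t](j)\Big(\exp\Big(\sum_{s<t}\rho[\theta_s](j)\,\xi_s(j)\Big)-1\Big),\tag{3}$$

where $s$ ranges over the current block.

Rounding $H_t$ against a fixed random threshold would make the tilt change rarely. But the tilt feeds back into every player's $H_t$, so the rounded quantity depends on the threshold, and the rounding is biased.

We remove the feedback by building the tilt one binary digit at a time. Each digit corrects the effect of the previous ones and uses its own threshold. Let $\alpha_k=2\delta\cdot2^{-k}$, and let the $U^k(j)$ be independent and uniform on $[-1,1]$. Define

$$\begin{aligned}
&\theta^0=0,\qquad h^0=H[\theta^0],\qquad h^k=H[\theta^k]-H[\theta^{k-1}],\\
&\sigma_t^k(j)=\operatorname{sign}\big(h^k_t(j)-\alpha_kU^k(j)\big),\qquad \theta^{k+1}=\theta^k+\alpha_k\sigma^k,
\end{aligned}\tag{4}$$

with $\operatorname{sign}0=1$. The tilt that is played is $\theta=\theta^\lambda$. We always have $\|\theta^k_t\|_\infty\le1/(4\kappa)$, so $\rho[\theta^k_t]\in[3/4,5/4]$. A *flip* is a triple $(t,k,j)$ with $k<\lambda$ and $\sigma^k_t(j)\neq\sigma^k_{t-1}(j)$.

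**Lemma 3.2.** *Fix increments with $\sum_t|\xi_t(j)|\le\delta$ for every $j$, and take expectations over the thresholds.*

*(a) $\big|\mathbb E\big[H_t[\theta](j)-\theta_t(j)\big]\big|\le2^{-\lambda}$ for all $t$ and $j$.*

*(b) The expected number of flips is at most $\lambda d/2$.*

The proof is in Appendix D. To apply the lemma, we need the increments to be independent of the thresholds. We therefore learn only from rounds in which no tilt is applied.

> **Algorithm 1: Balanced Gale–Shapley with lazy tilts**
>
> Start with $R=0$. In each block, compute $x=x_R$ and draw fresh thresholds. Let $\nu$ be the lottery that uses a random shift with probability $\gamma$ and $x$ otherwise. Let $\nu(i,a)$ be the probability that it matches $i$ with $a$. In each of the $L$ rounds:
>
> 1. With probability $1/2$, hold a *probe round* and play a matching drawn from $\nu$. Otherwise hold a *tracking round* and play a matching drawn from $x^{2\theta_t}$.
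> 2. Put $\hat r_t(i,a)=2r_t(i,a)\mathbf 1\{\text{probe},\,m_t(i)=a\}/\nu(i,a)$. For $j=(m,i,a)$, put
> $$v(j)=\eta^2x(m)^2\Big(\frac2{\nu(i,a)}+\frac2{\nu(i,m(i))}\Big),$$
> $$\xi_t(j)=\eta\,x(m)\big(\hat r_t(i,a)-\hat r_t(i,m(i))\big)+2v(j).$$
> 3. Add $\rho[\theta_t](j)\,\xi_t(j)$ to the log-weight of $j$.
>
> Flips are announced by giving up tracking rounds, never probe rounds (Appendix B.2). After the block, pause, round the log-weights up to multiples of $1/T$, and publish them.

**Theorem 3.3.** *For all priorities and every oblivious reward table, Algorithm 1 satisfies*

$$\mathrm{Ins}(T)\le K^{O(N^2)}\sqrt T\log T .$$

*Proof sketch.* Lemmas 3.1 and 3.2(a) keep the expected total weight at $O(d)$, so the accounts gain $O(d/\eta)$ in total. There are $O(\kappa\eta T)$ blocks. By Lemma 3.2(b), each spends $O(d\lambda^2)$ rounds on announcements. The full proof is in Appendix E. □

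### 3.2 Algorithm with Unknown Corruption Level

Algorithm 1 does not favor the player-optimal stable matching. To obtain it, we maintain a candidate and audit it at random times. While the candidate is strictly stable, its accounts become negative. This credit pays for using it twice as much in the next epoch.

> **Algorithm 2: Audited Gale–Shapley**
>
> The input is $\Delta_0\in(0,1]$. Start with $\varepsilon_1=V_1=1$ and any complete matching $\hat m_1$. Epoch $k$ begins at round $t_k$, with $t_1=1$.
>
> 1. Put $\ell^0_k=\lceil t_k/\lambda\rceil+8K\lambda$, $\ \ell_k=\max(\ell_k^0,V_k)$ and $\beta_k=4K\lambda/(\varepsilon_k^2\ell_k)$.
> 2. In each of $\ell_k$ rounds, with probability $\beta_k$ play a random shift (an *audit*). Otherwise, with probability $V_k/\ell_k$ play $\hat m_k$ (a *candidate round*). Otherwise play the next round of Algorithm 1 (a *fallback round*). Put $\check r_t(i,a)=(K/\beta_k)\,r_t(i,a)\mathbf 1\{\text{audit},\,m_t(i)=a\}$.
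> 3. Player $i$'s *alarm* fires when, for some $a\in S_i(\hat m_k)$, the sum of $\check r_t(i,a)-\check r_t(i,\hat m_k(i))$ over the epoch so far exceeds $3\varepsilon_k\ell_k$. She then abstains in the epoch's next candidate round, and its later candidate rounds become fallback rounds.
> 4. Pause for $K\lambda$ rounds to publish the alarms and $\hat\mu_k=\min(1,\ell_k^{-1}\sum_t\check r_t)$. Put $\hat\Delta_k=\mathrm{gap}(\hat\mu_k)$ and $\hat m_{k+1}=\mathrm{GS}(\hat\mu_k)$.
> 5. The epoch *succeeds* if no alarm fired, $\hat\Delta_k\ge32\varepsilon_k$, and $\hat m_{k+1}=\hat m_k$. Put $V_{k+1}=2V_k$ on success and $V_{k+1}=1$ otherwise. Put
> $$\varepsilon_{k+1}=\max\Big\{\frac{\varepsilon_k}2,\ \frac{\hat\Delta_k}{64},\ \frac{\Delta_0}{128},\ \sqrt{8K\lambda/\ell^0_{k+1}}\Big\}.$$

**Theorem 3.4.** *Algorithm 2 has both of the following properties.*

*(a) On every oblivious table, $\ \mathrm{Ins}(T)\le K^{O(N^2)}\sqrt T\log T+O(NK^2\lambda^3/\Delta_0^2)$.*

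*(b) On every oblivious $C$-corrupted table with $\Delta\ge\Delta_0$, every player has*

$$Reg_i(T)=O\Big(\frac{K\lambda^2}{\Delta^2}+\frac{\lambda C}{\Delta}+NK\Big).$$

*With $\Delta_0=\min(1,\lambda T^{-1/4})$, the bound in (a) is $K^{O(N^2)}\sqrt T\log T$.*

The proof is in Appendix F.

**Remark 3.5.** The constant in (b) is absolute. For unknown $C$, the bound stated in [A] is

$$O\big(K(\log T+C)(\log^{1.5}T/\Delta^2+\log^2T/\Delta)\big).$$

Part (b) has a smaller stochastic term, and its coefficient of $C$ is only $\lambda/\Delta$. However, [A] allows an adaptive adversary and any gap. Theorem 4.1 shows that neither can be allowed together with (a).

## 4 Lower Bound

**Theorem 4.1.**

*(a) If some player is ranked first by every arm, then every algorithm, even a centralized one, has $\mathrm{Ins}(T)=\Omega(\sqrt T)$ on some oblivious table.*

*(b) There is a market with $N=K=2$ in which every decentralized algorithm has $\mathrm{Ins}(T)\ge T/3$ against some adversary who sees the past matchings.*

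*(c) There is a market with $N=K=3$ with the following property. Suppose that an algorithm, even a centralized one, has $\mathrm{Ins}(T)\le B$ on all i.i.d. tables, where $B\ge1$. Then for each $\Delta\in[4B/T,\ 1/(24\sqrt B)]$ there is an uncorrupted instance with gap $\Delta$ on which $Reg_1(T)\ge T/8$.*

The proof is in Appendix G.

**Remark 4.2.** Taking $B=\tilde O(\sqrt T)$ in (c) shows that the threshold $T^{-1/4}$ is optimal up to logarithms.

The exponent in $\log^2T$ is also optimal. Auer & Chiang (2016, Theorem 2) consider any two-armed algorithm with regret $O(\log^\beta T)$, $\beta<2$, on stochastic instances with gap $1/8$. For all $\alpha<1$ and $\epsilon>0$, they give an oblivious adversary who forces regret $\Omega(T^\alpha)$ with probability $\Omega(T^{-\epsilon})$. For $N=1$, instability is at least the expected positive part of the regret.

## 5 Conclusion and Limitations

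A decentralized market can be kept stable under arbitrary oblivious rewards at the single-player rate in $T$, up to a logarithm. The same algorithm reaches the player-optimal stable matching when the rewards are close to stochastic.

The constant $K^{O(N^2)}$ and the running time are exponential in the market size, and the removal of shared randomness is nonconstructive. Polynomial dependence on the market size remains open, even for the weaker notion of instability that pools the accounts of each player–arm pair.

# Appendix

## A Related Work

The corruption model is due to Lykouris et al. (2018). It was brought to matching markets by [A] and extended by Kunisetty & Ghosh (2026). Jagadeesan et al. (2021) obtain $\tilde O(\sqrt T)$ cumulative instability with a central platform and stochastic rewards. Lin et al. (2026) allow adversarial contexts, but the contexts are observed and the preference parameters are fixed.

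The closest decentralized adversarial results are the square-root bounds for multi-player bandits of Bubeck et al. (2020) and Gan (2026). There the players share one reward sequence and one objective, so all but one of them can move slowly. Here each player has her own rewards and needs her own guarantee. A player who rarely changes arms meets the $T^{2/3}$ barrier of Dekel et al. (2014). We let arms change freely and make only the lottery change rarely.

Several ingredients are borrowed.

- Definition 2.1 is modeled on internal regret. Balancing weights by a stationary distribution is the standard method there (Hart & Mas-Colell, 2000; Blum & Mansour, 2007).
- Anagnostides et al. (2022) derive multiplicative stability from the Markov chain tree theorem.
- Randomized lazy updates go back to Kalai & Vempala (2005) and Geulen et al. (2010). The telescoping in (4) resembles multilevel Monte Carlo (Giles, 2008).
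- The bonus $2v(j)$ follows Exp3.P (Auer et al., 2002).
- Algorithm 2 uses audits and negative regret as in Bubeck & Slivkins (2012) and Auer & Chiang (2016). Its precision rule is like that of Gupta et al. (2019).

## B Details of Algorithmic Procedures

### B.1 Priorities and broadcasting

For each arm in turn, all players propose to it for $N$ rounds, and each drops out once she is accepted. After $NK$ rounds all priorities are public, and the first arm's ranking numbers the players.

Player $i$ can then broadcast a bit by proposing to arm $i$ or abstaining. All players can do this at once. With binary rewards, a row of $\hat\mu_k$ is determined by $K$ counts, so $K\lambda$ rounds suffice in step 4 of Algorithm 2.

### B.2 Announcing flips

In the first round of a block every $h^k$ is zero, so the initial digits are public. Order the triples $(t,k,j)$ lexicographically. The players keep a public list of flips, initially empty, which determines a *claimed* value for every digit.

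By (4), $\sigma_t^k(j)$ depends only on its threshold, on the earlier increments of $j$, and on digits of lower level at times up to $t$. All those digits precede it in the order. Call a triple *inconsistent* if its claimed digit differs from the value that (4) gives when evaluated on the claimed digits. The owner of $j$ can test this for all times up to the present.

Suppose the list is an initial segment of the true flips. All claims before the first missing flip are then correct. Hence the first missing flip is exactly the first inconsistent triple.

In a tracking round with no repair in progress, a player who sees an inconsistency abstains. The others follow the lottery given by the claimed tilt. If nobody abstains, the claimed tilt is the true one and the intended matching is played.

Otherwise a *repair* occupies the next $O(\lambda)$ tracking rounds. Each player broadcasts her first inconsistent triple, if she has one, and the least of these is appended to the list. The list remains an initial segment of the true flips.

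In the pause after the block, repairs continue until no inconsistency is reported. The owners can then compute their final log-weights. These lie in $[-2T,2T]$ and take $O(\lambda)$ bits each after rounding. So a block with $f$ flips loses $O(\lambda(f+d))$ rounds, including the pause. Its probe rounds are never disturbed.

### B.3 Binary rewards and shared randomness

Each player replaces an observed reward by a Bernoulli variable with that mean. This is equivalent to rounding the whole table independently in advance. The error in each account is a martingale with variance at most $T$. There are at most $NK(K+1)^N$ accounts, so instability changes by at most $K^{O(N)}\sqrt T$.

For shared randomness we use the argument of Newman (1991). Given the shared string and a binary table, the algorithms are deterministic. Consider the sum in Definition 2.1 and, for each complete $m$, the count $\#\{t:m_t\ne m\}$. Over all binary tables, these form at most $2^{NKT}(K^N+1)$ functions of the string, each with values in $[0,NKT]$.

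By Hoeffding's inequality and a union bound, there is a list of $2(NKT)^3$ strings over which the average of each function exceeds its expectation by at most 1. This list is part of the algorithm. Player 1 picks a uniform entry and broadcasts its index in $O(\lambda)$ rounds.

The whole setup takes $NK+O(\lambda)$ rounds. Below, time is counted from its end.

## C Proof of Lemma 3.1

**The proposal tree.** Consider all runs of deferred acceptance in which proposals are chosen freely. At a node $u$ where some player is not held by an arm, let $i_u$ be the least such player. Let $A_u$ be the set of arms she has not yet tried. For $b\in A_u$, the child $ub$ results from her proposing to $b$, which keeps the better of its suitors.

The arms she has already tried are held by distinct other players. So $A_u\neq\emptyset$, each player proposes at most $N$ times, and the depth is at most $N^2$. Each leaf is a complete matching.

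Fix a leaf with matching $m$, and a player $i$. Exactly one edge $(u,ub)$ on the path to this leaf has $i_u=i$ and $b=m(i)$, namely her last proposal. Every arm outside $A_u$ has rejected her and ends with a partner it prefers. Hence

$$S_i(m)\subseteq A_u\setminus\{b\}.\tag{5}$$

**The lottery.** We define a distribution $x_u$ for each node, from the leaves upward. At a leaf it is the point mass on that leaf's matching. At an inner node, define rates for distinct $b,a\in A_u$ by

$$q_u(b,a)=\sum_{m:\ m(i_u)=b,\ a\in S_{i_u}(m)}x_{ub}(m)\,e^{R(m,i_u,a)} .$$

By induction, the set of positive rates does not depend on $R$. Fix a closed communicating class of this continuous-time Markov chain on $A_u$, and let $\pi_u$ be the stationary distribution supported on it. Put $x_u=\sum_b\pi_u(b)\,x_{ub}$. Its support does not depend on $R$. Let $x_R$ be the distribution at the root.

**Part (a).** A sample from $x_R$ is obtained by walking down the tree with the probabilities $\pi_u$. Group player $i$'s terms by the node of her last proposal. By (5),

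$$\sum_{j\text{ owned by }i}e^{R(j)}x_R(m_j)g(j)=\sum_{u:\,i_u=i}\mathbb P(\text{reach }u)\sum_{b\ne a\in A_u}\pi_u(b)\,q_u(b,a)\big(r(i,a)-r(i,b)\big).$$

Each inner sum is zero by stationarity.

**Part (b).** For a positive smooth function $f$ of $R$, let $s(f)=\sup_R\|\nabla\ln f\|_1$. The value of $s$ on a sum of such functions is at most the maximum of their values. On a product or quotient it is at most the sum of their values.

Suppose $s\le s_0$ for all nonzero probabilities at the children of $u$. Then the nonzero rates have $s\le s_0+1$.

We use the Markov chain tree theorem (Anantharam & Tsoucas, 1989). It states that $\pi_u(b)$ is proportional to the sum, over spanning trees of the class directed toward $b$, of the product of the rates on the tree. Each product has at most $K-1$ factors. So $\pi_u(b)$ is smooth and $s(\pi_u(b))\le2(K-1)(s_0+1)$. Therefore

$$s(x_u(m))+1\le(2K-1)(s_0+1).$$

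At the leaves $s=0$, so at the root $s\le(2K)^{N^2}$. □

## D Proof of Lemma 3.2

For a sequence $f$, let $\mathrm{TV}(f)=\sum_t|f_{t+1}-f_t|$. We use the product rule

$$\mathrm{TV}(ff')\le\sup|f|\,\mathrm{TV}(f')+\sup|f'|\,\mathrm{TV}(f),$$

and the bound $\sup|f|\le\mathrm{TV}(f)$ for sequences that start at 0.

Fix $j$. Write $\rho^k_t=\rho[\theta^k_t](j)$ and $z^k_t=\exp(\sum_{s<t}\rho_s^k\xi_s(j))-1$, so that $H[\theta^k](j)=\rho^kz^k$. Since $\rho^k\le5/4$ and $\delta\le1/64$, we have $\mathrm{TV}(z^k)\le2\delta$. In particular $h^0=z^0$ satisfies $\sup|h^0|\le\mathrm{TV}(h^0)\le\alpha_0$.

For $k\ge1$, put $\phi^k=\rho^k-\rho^{k-1}$. By Lemma 3.1(b), $|\phi^k|\le\kappa\alpha_{k-1}=2\kappa\alpha_k$. Let $B_t=\sum_{s<t}\phi^k_s\xi_s(j)$, so that $\mathrm{TV}(B)\le2\kappa\delta\alpha_k\le0.01$. Since $z^k-z^{k-1}=(1+z^{k-1})(e^B-1)$,

$$\mathrm{TV}(z^k-z^{k-1})\le(1+4\delta)\,e^{0.01}\,\mathrm{TV}(B)\le4\kappa\delta\alpha_k .$$

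Now $h^k=\rho^k(z^k-z^{k-1})+\phi^kz^{k-1}$, which gives

$$\sup|h^k|\le9\kappa\delta\alpha_k\le\alpha_k,\tag{6}$$

$$\mathrm{TV}(h^k)\le9\kappa\delta\alpha_k+4\kappa\delta\alpha_k\,\mathrm{TV}(\rho^k)+2\delta\,\mathrm{TV}(\phi^k).\tag{7}$$

The sequence $h^k$ depends only on thresholds of levels below $k$, and it lies in $[-\alpha_k,\alpha_k]$. Averaging over $U^k(j)$ therefore gives

$$\mathbb E[\alpha_k\sigma^k_t]=\mathbb E\,h^k_t,\qquad \mathbb E\,\mathrm{TV}(\alpha_k\sigma^k)=\mathbb E\,\mathrm{TV}(h^k).\tag{8}$$

**Part (a).** Summing the first identity over $k<\lambda$ gives $\mathbb E\,\theta^\lambda_t=\mathbb E\,H_t[\theta^{\lambda-1}]$. The quantity in (a) is thus $|\mathbb E\,h_t^\lambda|$, which by (6) is at most $\alpha_\lambda\le2^{-\lambda}$.

**Part (b).** We show by induction on $k$ that $\mathbb E\,\mathrm{TV}(h^k)\le\alpha_k$ for every account. The case $k=0$ was proved above. If the claim holds below $k$, then (8) and Lemma 3.1(b) give

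$$\mathbb E\,\mathrm{TV}(\rho^k)\le\kappa\sum_{l<k}\alpha_l\le\tfrac14,\qquad \mathbb E\,\mathrm{TV}(\phi^k)\le2\kappa\alpha_k .$$

By (7), $\mathbb E\,\mathrm{TV}(h^k)\le14\kappa\delta\alpha_k\le\alpha_k$.

Each flip contributes $2\alpha_k$ to $\mathrm{TV}(\alpha_k\sigma^k)$. So each of the $\lambda d$ digits flips at most $1/2$ times in expectation. □

## E Proof of Theorem 3.3

**Step 1: the increments are small.** Condition on the history up to the start of a block, before its thresholds are drawn. This fixes $x$, $\nu$, and the rewards in the block. The increments $\xi_t$ are functions of the round types and the probe matchings. They are therefore independent across rounds and independent of the thresholds.

Since $\nu(i,a)\ge\gamma/K$, we have $v(j)\le\eta\delta/(3\lambda)$. It follows that

$$|\xi_t(j)|\le b:=\frac{\delta}{4\lambda},\qquad \mathbb E|\xi_t(j)|\le3\eta .$$

The variable $\xi_t(j)-2v(j)$ has mean $\eta x(m_j)g_t(j)$ and second moment at most $v(j)$. Hence $\mathbb E\,\xi_t(j)^2\le3v(j)$.

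Say that the block *overflows* when $\sum_t|\xi_t(j)|$ exceeds $\delta/2$ for some $j$. Using $e^y\le1+2y$ on $[0,1]$, the probability of this for a given $j$ is at most

$$\exp\big((6\eta L-\delta/2)/b\big)\le e^{-\lambda}.$$

So some block overflows with probability at most $Tde^{-\lambda}\le1/T$. This event contributes $O(NK)$ to the instability. For the rest of the proof, we stop the process after the first round in which an overflow occurs. Within a block, this stopping time depends only on the increments.

**Step 2: the total weight stays bounded.** Let $R$ be the block's initial log-weights. Put $W=\sum_je^{R(j)}$ and $F(j)=e^{R(j)}x(m_j)$. Write $\rho_t=\rho[\theta_t]$, and write the current weight of $j$ as $e^{R(j)}(1+z_t(j))$. Then $|z_t|\le2\delta$ and $\rho_tz_t=H_t[\theta]$.

Condition on the thresholds and the earlier rounds. By $e^y\le1+y+y^2$ for $|y|\le1$, the expected increase of the total weight in round $t$ is at most

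$$\eta\sum_jF(j)\,g_t(j)\,\rho_t(j)\big(1+z_t(j)\big)+8\sum_je^{R(j)}v(j).\tag{9}$$

Consider the first term. Lemma 3.1(a) and its derivative in the direction $\theta_t$ state that

$$\sum_jF(j)g_t(j)=0,\qquad \sum_jF(j)g_t(j)\big(\theta_t(j)+\rho_t(j)-1\big)=0 .$$

So the first term of (9) equals

$$\eta\sum_jF(j)\,g_t(j)\big(H_t[\theta](j)-\theta_t(j)\big).$$

Average over the thresholds with the earlier increments fixed. The gains $g_t(j)$ do not depend on the thresholds, because the table is oblivious. By Lemma 3.2(a), the average is at most $\eta2^{-\lambda}W\le\eta^2W$.

Consider the second term. Let $x(i,a)$ be the probability that $x$ matches $i$ with $a$. Let $W_{i,a}$ be the total initial weight of the accounts $(m,i,c)$ with $m(i)=a$. Applying Lemma 3.1(a) to the indicator matrix of $(i,a)$ gives

$$\sum_{m}F(m,i,a)=\sum_{m:\,m(i)=a}\ \sum_cF(m,i,c)\ \le\ x(i,a)\,W_{i,a}\ \le\ 2\nu(i,a)\,W_{i,a}.$$

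Divide by $\nu(i,a)$ and sum over $(i,a)$. This shows that both $\sum F(m,i,a)/\nu(i,a)$ and $\sum F(m,i,a)/\nu(i,m(i))$, summed over $J$, are at most $2W$. Since $x(m)\le1$, we get $\sum_je^{R(j)}v(j)\le8\eta^2W$.

A block, together with the rounding after it, therefore multiplies the expected total weight by at most $(1+65\eta^2L)e^{1/T}$. There are at most $\min(T,2T/L)$ blocks. Since $\lambda\ge12$, the final log-weights $R_{\rm end}$ satisfy

$$\mathbb E\sum_je^{R_{\rm end}(j)}\le d\exp(130\eta^2T+1)\le e^2d.\tag{10}$$

**Step 3: the weights control the gains.** Let $G(j)=\sum_tx^{\theta_t}(m_j)g_t(j)$, summed over all block rounds until the process stops. Put $X_t=\rho_t(j)(\xi_t(j)-2v(j))$, and let $\mathbb E_t$ denote expectation given the past and the current thresholds.

Then $\mathbb E_tX_t=\eta\,x^{\theta_t}(m_j)g_t(j)$ and $|X_t-\mathbb E_tX_t|\le1$. Hence

$$\mathbb E_t\exp(\mathbb E_tX_t-X_t)\le\exp\big(\rho_t(j)^2v(j)\big)\le\exp\big(2\rho_t(j)v(j)\big).$$

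The log-weight of $j$ increases by $X_t+2\rho_t(j)v(j)$, and rounding only raises it. So $\mathbb E\exp(\eta G(j)-R_{\rm end}(j))\le1$. Combining this with $(y+y')^+\le e^y+e^{y'}$ and (10) gives

$$\mathbb E\sum_jG(j)^+\le(1+e^2)\,d/\eta=O(d\lambda\sqrt T).$$

**Step 4: the actual matchings.** The intended matching in round $t$ has conditional law

$$\tfrac12\nu+\tfrac12x^{2\theta_t}=x^{\theta_t}+\tfrac12(\nu-x).$$

So the gain of account $j$ along the intended matchings differs from $G(j)$ by at most $\gamma T$ plus a martingale of variance at most $T$. Summed over accounts, this adds at most $d(\gamma T+\sqrt T)=O(dK\kappa\sqrt T)$.

By Lemma 3.2(b) and Appendix B.2, the expected number of rounds lost to announcements is

$$O(d\lambda^2\,T/L)=O(d\kappa\lambda\sqrt T).$$

Each lost round changes the instability by at most $2NK$. Adding the costs from Appendix B.3 gives a total of $K^{O(N^2)}\sqrt T\log T$. □

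## F Proof of Theorem 3.4

Fix a binary table. By construction, $\varepsilon_k\le1$ and $\varepsilon_k^2\ell_k\ge8K\lambda$, so $\beta_k\le1/2$. Since $t_{k+1}\ge(1+1/\lambda)t_k$, there are at most $\lambda^2$ epochs.

Given the start of epoch $k$, the errors $\check r_t(i,a)-r_t(i,a)$ are independent and centered. Their magnitudes and variances are at most $K/\beta_k=\varepsilon_k^2\ell_k/(4\lambda)$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$,

$$\Big|\sum_{t\in I}\big(\check r_t(i,a)-r_t(i,a)\big)\Big|\le\varepsilon_k\ell_k\quad\text{for all }i,a,k\text{ and all prefixes }I\text{ of epoch }k.\tag{11}$$

The failure of (11) contributes $O(NK)$ to either bound. The pathwise estimates below assume (11).

### F.1 Part (a)

The sum in Definition 2.1 is subadditive over sets of rounds, so we treat each type of round separately.

*Fallback rounds.* The set of fallback rounds is independent of the randomness of Algorithm 1. Conditionally on this set, Algorithm 1 faces an oblivious table, which we may pad with zero rewards to length $T$. Theorem 3.3 applies.

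*Audits, pauses and alarm signals.* These occupy $O(K\lambda/\Delta_0^2)$ rounds per epoch in expectation. They contribute $O(NK^2\lambda^3/\Delta_0^2)$.

*Candidate rounds.* Let $I_k$ be the part of epoch $k$ up to and including the round of the first alarm, or the whole epoch if there is none. For an account $j$ of $\hat m_k$, put

$$G_k(j)=(1-\beta_k)\frac{V_k}{\ell_k}\sum_{t\in I_k}g_t(j),$$

and put $G_k(j)=0$ for other accounts. The gain of $j$ in candidate rounds differs from $\sum_kG_k(j)$ by a martingale of variance at most $T$. These martingales cost at most $d\sqrt T$ in total.

No alarm has fired before the last round of $I_k$. By (11), $\sum_{t\in I_k}g_t(j)\le5\varepsilon_k\ell_k+1\le6\varepsilon_k\ell_k$. So in every epoch,

$$G_k(j)\le6\varepsilon_kV_k.\tag{12}$$

Suppose epoch $k$ succeeds, and let $j=(\hat m_k,i,a)$. The matching $\hat m_k$ is stable for $\hat\mu_k$ and gives $i$ one of her top $N$ arms. Hence $\hat\mu_k(i,a)\le\hat\mu_k(i,\hat m_k(i))-\hat\Delta_k$. By (11),

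$$G_k(j)\le-\tfrac12V_k(\hat\Delta_k-2\varepsilon_k)\le-\tfrac{15}{32}V_k\hat\Delta_k .$$

The last two terms in the formula for $\varepsilon_{k+1}$ are at most $\varepsilon_k$. So $\varepsilon_{k+1}\le\hat\Delta_k/32$, and (12) gives $G_{k+1}(j)\le\frac{12}{32}V_k\hat\Delta_k$. Thus both $G_k(j)\le0$ and $G_k(j)+G_{k+1}(j)\le0$.

Cut the sequence of epochs after each failure. Each piece has a single candidate. For each of its accounts, a piece of length at least two has a nonpositive sum. A piece of length one has $V_k=1$, so its sum is at most 6. Therefore $\sum_j[\sum_kG_k(j)]^+\le6NK\lambda^2$, which proves (a).

### F.2 Part (b)

Apply Hoeffding's inequality to the clean rewards and to the binary rounding. With probability at least $1-1/T$, the binary table satisfies

$$\Big|\sum_{t\in I}\big(r_t(i,a)-\mu(i,a)\big)\Big|\le C+2\sqrt{\lambda|I|}\quad\text{for all }i,a\text{ and all intervals }I.$$

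Fix such a table. Let $\tau=A\lambda(C/\Delta+K\lambda/\Delta^2)$, where $A$ is a large absolute constant. We may assume $\tau\le T$, since otherwise the bound is trivial.

Call epoch $k$ *late* if $t_k\ge\tau$. In a late epoch, $C+2\sqrt{\lambda\ell_k}\le\Delta\ell_k/1000$, and the last two terms in the formula for $\varepsilon_{k+1}$ are at most $\Delta/128$. Order statistics are 1-Lipschitz, so every completed late epoch satisfies

$$\|\hat\mu_k-\mu\|_\infty\le\varepsilon_k+\frac{\Delta}{1000},\qquad|\hat\Delta_k-\Delta|\le2\varepsilon_k+\frac\Delta{500}.$$

Call a late epoch *sharp* if $\varepsilon_k\le\Delta/40$. The following facts hold for completed late epochs.

1. We have $\varepsilon_{k+1}\le\max(\varepsilon_k/2,\ \Delta/40)$. Indeed, $\hat\Delta_k/64$ is at most $\Delta/40$ when $\varepsilon_k\le\Delta/20$, and at most $\varepsilon_k/2$ otherwise.
2. If epoch $k$ succeeds, then $30\varepsilon_k\le1.002\Delta$. By fact 1, the next epoch is sharp.
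3. If epoch $k$ is sharp, then $\hat\Delta_k\ge0.94\Delta\ge32\varepsilon_k$, and every top-$N$ list is correct. So $\hat m_{k+1}=m^*$ and $\varepsilon_{k+1}\in[\Delta/70,\Delta/40]$.
4. An epoch $k$ that follows a sharp epoch succeeds. Its candidate $m^*$ is stable, so its alarm sums are at most $2\varepsilon_k\ell_k+\Delta\ell_k/500\le3\varepsilon_k\ell_k$. The other two conditions follow from fact 3. The bound on the alarm sums also holds if the horizon cuts the epoch short.

Let $k_0$ be the first late epoch and $k_1$ the first sharp one. By fact 1 and $1/\Delta\le T$, we have $k_1-k_0\le\lambda$. By fact 2, every epoch strictly between them has $V_k=1$, and hence has length $\ell^0_k$.

By induction, $V_k\le t_k$ for all $k$. All epochs after $k_1$ succeed, so $V_k$ doubles from then on, and there are at most $\lambda$ such epochs. Once one of them has $V_k\ge\ell^0_k$, all later ones do, because

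$$\ell^0_{k+1}\le\ell^0_k+(V_k+K\lambda)/\lambda+1\le2V_k .$$

Let $k_2$ be the first epoch after $k_1$ with $V_k\ge\ell_k^0$.

Every epoch has $t_{k+1}\le2t_k+9K\lambda$. So $t_{k_0}\le3\tau$, and each of the epochs $k_0$ and $k_1$ at most triples the time. Every other epoch in $[k_0,k_2)$ has length $\ell^0_k$ and multiplies the time by at most $1+2/\lambda$. There are at most $2\lambda$ of these. Hence $t_{k_2}\le27e^4\tau$. If the horizon ends before $k_2$, the same count gives $T=O(\tau)$.

From epoch $k_2$ on there are no fallback rounds, and every candidate round plays $m^*$. What remains is at most $\lambda$ epochs. In each, the pause takes $K\lambda$ rounds and the audit probabilities sum to $O(K\lambda/\Delta^2)$. Therefore

$$\mathbb E\,\#\{t:m_t\neq m^*\}=O(\tau+K\lambda^2/\Delta^2).$$

Adding the setup rounds and applying (2) proves (b). □

## G Proof of Theorem 4.1

**Part (a).** Every arm accepts the top-ranked player $i$. So

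$$\mathrm{Ins}(T)\ge\mathbb E\max_a\sum_t\big(r_t(i,a)-r_t(i,m_t(i))\big).$$

Let her rewards be independent fair bits. She earns at most $T/2$ in expectation, while the best arm earns $T/2+\Omega(\sqrt T)$.

**Part (b).** We adapt Proposition 1 of Bubeck et al. (2020). Both arms prefer $p_1$, and the rewards of $p_2$ are always 1. The rewards of $p_1$ will be a function of the past matchings.

The set of proposal pairs that produce a given matching is a product set. By induction, the two players' random strings remain independent given the past matchings. Let $q$ be the larger of the two conditional probabilities with which $p_1$ proposes to an arm. We bound the sum of the gains of all accounts of $m_t$.

- If $q\ge2/3$, give $p_1$ reward 0 on her likelier arm and 1 on the other. The gains of $p_2$ are nonnegative, so the sum has expectation at least $q-(1-q)\ge1/3$.
- If $q<2/3$, give $p_1$ reward 1 on both arms, so that no gain is negative. By independence, both players are matched with probability at most $q$. Otherwise there is an unmatched player and a free arm, whose account gains 1.

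In either case the expected sum is at least $1/3$. Since $y^+\ge y$, it follows that $\mathrm{Ins}(T)\ge T/3$.

**Part (c).** The preferences follow an example that Liu et al. (2020) used against centralized UCB. Arm $a_1$ ranks $p_2\succ p_3\succ p_1$, and arm $a_2$ ranks $p_1$ first. The other priorities are arbitrary. Rewards are independent Bernoulli variables with means

$$\mu^\pm=\begin{pmatrix}3/4&1/2&1/4\\ 1/2&3/4&1/4\\ 1/2\pm\Delta&1/4&1/2\end{pmatrix},$$

where rows are players. Both instances have gap $\Delta$. Under $\mu^-$, the player-optimal stable matching gives $a_i$ to $p_i$.

Consider a round in which $p_3$ holds $a_1$. If $p_2$ does not hold $a_2$, then $(p_2,a_1)$ blocks with gain at least $1/4$. If she does, then $(p_1,a_2)$ blocks with gain at least $1/4$. By (1), the expected number of such rounds is at most $4B$.

Only these rounds distinguish the two instances. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most

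$$4B\cdot\frac{4\Delta^2}{1/4-\Delta^2}\le72B\Delta^2\le\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $Z$ count the rounds in which $p_1$ holds $a_1$. Under $\mu^+$, the pair $(p_3,a_1)$ blocks each such round with gain at least $\Delta$. So (1) gives $\mathbb E_+Z\le B/\Delta\le T/4$, and hence $\mathbb E_-Z\le T/2$. Under $\mu^-$, player $p_1$ loses at least $1/4$ in every other round. Therefore $Reg_1(T)\ge T/8$. □
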